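\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\ff}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rdss}{\mathrm{RDSS}}
\newcommand{\indx}{\mathrm{INDEX}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On a Counting Proof of the Duality Between Recoverable
Distributed Storage and Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Mazumdar's approximate duality
between storage codes and index codes, for every loopless directed graph
and every finite field. The upper bound is rounded up to an integer, a
rounding that the original statement leaves implicit. The proof is one
double count, which uses the classical weights from the analysis of greedy
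set cover. It needs no random choice, no parameter to tune and no second
stage for uncovered points, and one estimate gives both terms of the bound.
\end{abstract}

\section{Introduction}
A distributed storage code has the local repair property if a failed server
can be restored from a few of the others \cite{gopalan}. Mazumdar
\cite{maz14} studied the case in which a graph prescribes the servers that
may help. He showed that the redundancy of the best such code nearly equals
the length of the best index code on the same graph. The purpose of this
paper is to simplify the proof of that theorem.

\subsection{Index Coding}
Throughout, $G(V,E)$ is a directed graph without loops on
$V=\{1,\dots,n\}$, $n\ge1$, and $N(i)=\{j:(i,j)\in E\}$. The restriction
of a word $y\in\ff_q^n$ to the coordinates in $N(i)$ is written $y_{N(i)}$.
In index coding \cite{baryossef}, a sender holds $y$, while receiver $i$
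holds $y_{N(i)}$ and wants $y_i$.

\begin{definition}
An \emph{index code} of length $\ell\in\{0,1,2,\dots\}$ for $G$ is a map
$f:\ff_q^n\to\ff_q^\ell$ for which there are functions $g_1,\dots,g_n$ with
\[
g_i\big(f(y),y_{N(i)}\big)=y_i\qquad (y\in\ff_q^n,\ i\in V).
\]
The values taken by $f$ are its \emph{codewords}. The least possible length
is $\indx_q(G)$.
\end{definition}

\subsection{Organization}
Section~\ref{sec:rdss} defines storage codes, states the theorem and
compares our proof with earlier ones. The whole proof is in
Section~\ref{sec:dual} and relies on no cited result.
Section~\ref{sec:ext} treats vector codes and a form of the theorem without
rounding.

\section{Recoverable distributed storage systems}\label{sec:rdss}
Now let vertex $i$ be a server that stores a symbol $x_i$ and is repaired
from the servers in $N(i)$.

\begin{definition}
A nonempty set $\cC\subseteq\ff_q^n$ is a \emph{recoverable distributed
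storage system (RDSS) code} for $G$ if there are functions $f_1,\dots,f_n$
with
\[
x_i=f_i(x_{N(i)})\qquad (x\in\cC,\ i\in V).
\]
The largest value of $\log_q|\cC|$ is $\rdss_q(G)$.
\end{definition}

Neither kind of code is required to be linear. The main theorem of
\cite{maz14} is the following.

\begin{theorem}\label{thm:main}
Let $G$ be a loopless directed graph on $n$ vertices, and let
$k=\rdss_q(G)$. Then
\begin{multline}\label{eq:main}
n-k\le\indx_q(G)\\
\le\Big\lceil n-k+\log_q\min\{n\ln q,\ 1+k\ln q\}\Big\rceil .
\end{multline}
\end{theorem}

Ceilings are omitted in \cite{maz14} by a stated convention, and this one
is necessary. For example, the pentagon has $k=5/2$ whenever $q$ is a
square \cite{cm}. For $q=256$ the unrounded bounds would place the integer
$\indx_q(G)$ between $2.5$ and $2.99$.

\subsection{Relation to earlier proofs}
Theorem~\ref{thm:main} goes back to Alon et al.\
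\cite[Thm.~1.1 and Rem.~2.2]{alon}, who work with the fractional chromatic
number of a vertex-transitive confusion graph. Gadouleau and Riis \cite{gr}
obtain the bound with the term $1+k\ln q$ by quoting coloring results for
the same graph. Mazumdar \cite{maz14,maz15} dispenses with that graph, and
his is the simplest complete proof that we know of. Its upper bound takes
three steps.
\begin{enumerate}
\item Draw $t$ random translates of an optimal RDSS code, and bound the
expected number of uncovered words by an exponential in $t$.
\item For the term $n\ln q$, choose $t$ so that this expectation is below
one.
\item For the term $1+k\ln q$, choose another $t$, and then cover the
leftover words one at a time.
\end{enumerate}
This way of covering was used earlier by Newman \cite{newman}. A second
proof in \cite{maz14} replaces the first step by a doubling construction
and keeps the other two.

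We replace all three steps by the single count \eqref{eq:count}. The count
loses nothing to rounding, and for that reason the term $n\ln q$ needs no
construction of its own: it follows from the other term by
\eqref{eq:both}. The count also gives the harmonic number $H_{q^k}$, where
$H_M=1+\frac12+\dots+\frac1M$, in place of $1+k\ln q$.

The tools are not new. Lemma~\ref{lem:equiv} is standard
\cite{baryossef,alon,gr}, and the use of translates follows \cite{maz14}.
The harmonic bound for greedy covering is due to Johnson \cite{johnson} and
Lov\'asz \cite{lovasz}, and our weights are those of Chv\'atal
\cite{chvatal}. The closest earlier argument is that of Bollob\'as, Janson
and Riordan \cite[Cor.~3.2 and Rem.~3.4]{bjr}. They prove the harmonic
bound for covering a finite group by translates, which implies
Lemma~\ref{lem:count}, by following a recursion or a potential function
through the greedy process. Our contribution is limited to applying the
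weights directly to storage codes and observing that one estimate gives the
whole upper bound. The earlier proofs were not long, so the gain is modest,
and we claim no new covering method.

\section{The proof of the duality}\label{sec:dual}
We use two lemmas. The first only restates the definitions.

\begin{lemma}\label{lem:equiv}
An index code of length $\ell$ for $G$ exists if and only if $\ff_q^n$ can
be partitioned into at most $q^\ell$ RDSS codes for $G$.
\end{lemma}
\begin{IEEEproof}
A map $f:\ff_q^n\to\ff_q^\ell$ is an index code exactly when each nonempty
fiber $f^{-1}(z)$ is an RDSS code: the decoders $g_i(z,\cdot)$ are the
recovery functions of that fiber.
\end{IEEEproof}

Note that single words are RDSS codes, and so are nonempty subsets of RDSS
codes. So is each translate $\cC+a$ of an RDSS code, with recovery
functions $u\mapsto f_i(u-a_{N(i)})+a_i$.

\begin{lemma}\label{lem:count}
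If $G$ has an RDSS code $\cC$ with $M$ words, then $\ff_q^n$ can be
partitioned into $m\le q^nH_M/M$ RDSS codes.
\end{lemma}
\begin{IEEEproof}
Partition $\ff_q^n$ by repeatedly removing a largest RDSS code contained in
what remains. Give each word $y$ in a part of size $s$ the weight
$w(y)=1/s$. The total weight is then the number $m$ of parts.

List the words of any RDSS code as $y^{(1)},y^{(2)},\dots$ in reverse order
of removal, breaking ties arbitrarily. When the part containing $y^{(j)}$
was chosen, the RDSS code $\{y^{(1)},\dots,y^{(j)}\}$ was still available,
so $w(y^{(j)})\le 1/j$. Hence every translate of $\cC$ weighs at most
$H_M$, and
\begin{equation}\label{eq:count}
Mm=\sum_{x\in\cC}\sum_{a\in\ff_q^n}w(x+a)
=\sum_{a\in\ff_q^n}\sum_{y\in\cC+a}w(y)\le q^nH_M .
\end{equation}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $r=q^{n-k}$. The first symbol of a word in an RDSS code is determined
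by the others, so $r\ge q$.

A partition of $\ff_q^n$ into RDSS codes has at least $r$ parts. By
Lemma~\ref{lem:equiv}, this is the lower bound.

For the upper bound, apply Lemma~\ref{lem:count} with $M=q^k$. Since
$H_M\le1+\ln M$ and $\ln r>1-1/r$,
\begin{align}
m\le r(1+k\ln q)&=rn\ln q+r(1-\ln r)\nonumber\\
&<rn\ln q+1.\label{eq:both}
\end{align}
Let $\ell$ be the right-hand side of \eqref{eq:main}; it is a positive
integer because $r\ln2>1$. By \eqref{eq:both},
\[
q^\ell\ge r\min\{n\ln q,\ 1+k\ln q\}>m-1 .
\]
Thus $m\le q^\ell$, and Lemma~\ref{lem:equiv} gives an index code of length
$\ell$.
\end{IEEEproof}

\section{Extension to vector codes and unrounded lengths}\label{sec:ext}
In a vector code each vertex holds an element of $\ff_q^p$. The broadcast
lies in $\ff_q^{p\ell}$, where $p\ell$ is an integer, and the dimension of
an RDSS code is $\frac1p\log_q|\cC|$. Write $\indx_q^p(G)$ for the least
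length $\ell$ and $k_p$ for the largest dimension. Both lemmas use only the
additive group of the alphabet. The same proof, with $M=q^{pk_p}$ and
$r=q^{p(n-k_p)}$, therefore gives
\begin{multline*}
p(n-k_p)\le p\,\indx_q^p(G)\\
\le\Big\lceil p(n-k_p)+\log_q\min\{pn\ln q,\ 1+pk_p\ln q\}\Big\rceil .
\end{multline*}

One may also measure an index code by the logarithm of its number of
codewords. Under that convention the ceiling in Theorem~\ref{thm:main} can
be dropped, except in one trivial case.

\begin{proposition}\label{prop:exact}
Let $G$ be a loopless directed graph on $n$ vertices, let $k=\rdss_q(G)$,
and let $\mu$ be the least number of codewords of an index code for $G$.
If $(n,q)\ne(1,2)$, then
\[
q^{n-k}\le\mu\le q^{n-k}\min\{n\ln q,\ 1+k\ln q\}.
\]
\end{proposition}
\begin{IEEEproof}
By the proof of Lemma~\ref{lem:equiv}, $\mu$ is the least number of parts
in a partition of $\ff_q^n$ into RDSS codes. This gives the lower bound,
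and Lemma~\ref{lem:count} gives $\mu\le q^{n-k}(1+k\ln q)$.

Suppose that $j\notin N(i)$ for some $i\ne j$. In an RDSS code, the symbols
outside $\{i,j\}$ determine $x_i$, and then $x_j$. So $k\le n-2$. As
$2\ln q>1$, the minimum equals $1+k\ln q$, and we are done.

Otherwise $G$ is complete, and $y\mapsto y_1+\dots+y_n$ is an index code.
Then $\mu\le q\le q^{n-k}$, while the minimum is at least $1$ because
$q^n\ge3$.
\end{IEEEproof}

\begin{remark}
The exception is needed: for $n=1$ and $q=2$ we have $k=0$ and
$\mu=2>2\ln2$. Theorem~\ref{thm:main} does include this case.
\end{remark}

\end{document}
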